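# What Is a Probe Worth? Bounded Regret for Active Cache Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In synchronization bandits (Kolobov, Bubeck and Zimmert, 2020), a cache may *probe* a file: it downloads a fresh copy, measures how stale the cached one is, and keeps the stale one. We ask whether learning ever requires this. Give the learner $1+\varepsilon$ times the bandwidth of the benchmark. With probes, every $\varepsilon>0$ yields regret that is bounded uniformly in the horizon $T$, even against an adversary. Without probes, bounded regret for $K$ files requires $K$ times the bandwidth. For small $\varepsilon$ and a probe budget of $p$ times the benchmark's bandwidth, the minimax regret is, up to universal constants,
$$\min\Big\{T^{2/3},\ \sqrt{T/\varepsilon},\ \frac{1}{\varepsilon\min(\varepsilon,p)}\Big\}.$$

## 1 Introduction

Synchronization bandits (Kolobov et al., 2020) model a cache, such as a Web crawler's index, that must keep $K$ files fresh with limited bandwidth. Every cached copy generates cost at a rate that grows with its age, and the agent sees this rate only when it downloads the file. A download is either a *sync*, which replaces the copy, or a *probe*, which does not. The MirrorSync algorithm of Kolobov et al. uses probes to estimate gradients and has regret $O(T^{2/3})$.

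A probe looks wasteful. A sync at the same moment uses the same bandwidth, returns the same observation, and also refreshes the file. This paper asks what a learner gains by discarding a fresh copy.

When the learner and the benchmark have exactly the same bandwidth, probes do not change the order of the minimax regret. Their value appears once the learner has a little *headroom*, meaning bandwidth that the benchmark does not use. With probes, the regret then stops growing altogether. Without them, it keeps growing like $\sqrt T$.

**Main ideas and outline.** Sections 2 and 3 set up the model. A probe lets the agent observe one copy twice. A copy's cost never decreases, so the resulting gradient estimate always has the right sign. The model of Kolobov et al. guarantees this property, but their regret proof does not use it. Our algorithm ProbeSync (Section 4) does: a little headroom lets it refresh every file at least as often as a regularized leader that has already seen the current round. Section 5 derives bounded regret from this fact and gives matching lower bounds. Section 6 treats changing environments.

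**Our contributions** are the following.

**(1)** With headroom $\varepsilon\in(0,1]$, ProbeSync has adversarial regret at most $40/\varepsilon^2$. The bound concerns actual per-file cost in wall-clock time, and it needs no free resets or minimum refresh rate.

**(2)** The critical bandwidth factor for bounded regret is exactly $1$ with probes and exactly $K$ without them.

**(3)** For $\varepsilon\le10^{-3}$, we determine the minimax regret jointly in the horizon, the headroom and the probe budget, with no logarithmic gaps. The lower bound holds for every $K\ge2$ and for all adaptive agents.

## 2 Model formalization

There are $K\ge2$ arms. The benchmark has bandwidth $B$, and we choose the time unit so that $B=K$. The horizon $T\ge1$ is then the average number of syncs per arm that the benchmark can afford.

**Assumption 1 (Cost generation).** Arm $k$ has an unknown law $\mathcal P_k$ on non-decreasing paths $c:[0,\infty)\to[0,1]$ with $c(0)=0$. Each sync installs a new *copy*, whose path is drawn from $\mathcal P_k$ independently of the past. A copy of age $\tau$ generates cost at rate $c(\tau)$.

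**Assumption 2 (Observability).** Playing an arm reveals the current value $c(\tau)$ of its copy. A sync then replaces the copy, while a probe leaves it in place. Nothing else is observed.

Monotonicity of the paths corresponds to Assumption 3 of Kolobov et al. We have made independence between copies explicit.

**Budgets.** An *$(\varepsilon,p)$-agent* syncs every arm at time $0$. Including these syncs, it makes at most $(1+\varepsilon)KT$ plays in $[0,T)$, of which at most $pKT$ are probes. It knows $K,T,\varepsilon,p$. It may be randomized and may adapt to its observations in any way.

**Example.** Both families in the experiments of Kolobov et al. fit these assumptions after scaling. One is a capped power $a\tau^{\theta}$ with $a$ redrawn at each sync. The other is the indicator that a Poisson change has occurred.

Another example explains our results. Suppose half of all downloads are corrupt and have cost $1$ at every positive age, while the others never go stale. The rate of a periodic schedule is then irrelevant. Two observations of one copy always agree, but observations of two different copies disagree half of the time.

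## 3 Policies and their cost functions

**Periodic policies.** Let $\bar c_k(\tau)=\mathbb E\,c(\tau)$ under $\mathcal P_k$, and let $\bar C_k(\tau)=\int_0^\tau\bar c_k$. Syncing each arm $k$ periodically at rate $r_k$ has average cost
$$J(r)=\frac1K\sum_kJ_k(r_k),\qquad J_k(r_k)=r_k\bar C_k(1/r_k).$$
Define
$$h_k(r_k)=\bar c_k(1/r_k)-J_k(r_k).$$
For $V$ uniform on $(0,1)$ we have $J_k(r_k)=\mathbb E\,\bar c_k(V/r_k)$, so $h_k\in[0,1]$. The next lemma is the convexity lemma of Kolobov et al., in a form that allows jumps in $\bar c_k$.

**Lemma 1.** For any non-decreasing $\bar c_k$ with values in $[0,1]$ and any $r,u>0$,
$$J_k(r)-J_k(u)\le\frac{h_k(r)}r\,(u-r).$$
In particular, $J_k$ is convex and non-increasing.

*Proof.* See the Appendix.

**The benchmark.** Let $\mathcal K_b=\{u\in(0,\infty)^K:\sum_ku_k=bK\}$. The benchmark is $J^*=\inf_{u\in\mathcal K_1}J(u)$. No open-loop schedule with $KT$ plays has expected cost per arm below $TJ^*$. Indeed, $\bar C_k$ is convex, so an arm with $n$ copies costs at least $n\bar C_k(T/n)=TJ_k(n/T)$.

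We impose no per-arm rate limits on either the agent or the benchmark. Section 6 restores them for ProbeSync.

## 4 Online learning with and without probes

Both of our algorithms divide $[0,T)$ into $m$ rounds of length $L$. Each round opens with a sync of every arm, which is charged to the budget. In round $j$ the algorithm chooses rates $r^j$ and obtains estimates $\hat h^j_k$ of $h_k(r^j_k)$. It then sets
$$\hat g^j_k=\hat h^j_k/r^j_k,\qquad G^j=G^{j-1}+\hat g^j,\qquad G^0=0.$$
Below, $V$ is uniform on $(0,1)$ and is drawn afresh for each arm and round.

> **Algorithm 1: ProbeSync$(L,\eta)$.** In round $j$:
> 1. Let $y^j$ maximize $\langle G^{j-1},y\rangle+\frac2\eta\sum_k\sqrt{y_k}$ over $\mathcal K_1$.
> 2. Set $r^j_k=\big\lceil L\big(\sqrt{y^j_k}+\eta\big)^2\big\rceil/L$.
> 3. Sync arm $k$ every $1/r^j_k$ time units from the start of the round.
> 4. Probe the round's first copy $c$ of arm $k$ at age $V/r^j_k$. Set $\hat h^j_k=c(1/r^j_k)-c(V/r^j_k)$.

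Up to sign and scaling, step 4 is the estimator of Kolobov et al. Step 2 spends the headroom. The second algorithm replaces the probe by a sync, so it has to compare two different copies.

> **Algorithm 2: SyncOnly$(L,\rho)$.** Put $b=\rho+2/L$. In round $j$:
> 1. Let $y^j$ maximize $\langle G^{j-1},y\rangle+2\sqrt j\sum_k\log y_k$ over $\mathcal K_b$.
> 2. Set $r^j_k=(\lceil Ly^j_k\rceil+1)/L$.
> 3. Sync arm $k$ every $1/r^j_k$ time units from the start of the round, and once more at offset $V/r^j_k$.
> 4. Let $c,c'$ be the copies installed at offsets $0$ and $1/r^j_k$. Set $\hat h^j_k=c'(1/r^j_k)-c(V/r^j_k)$.

The maximizers exist and are unique, because both regularizers are strictly concave with infinite slope at $0$. An estimate may use the sync that opens the next round. That sync does not depend on the next round's rates, so the estimate is available in time. The last round's estimates are needed only in the analysis.

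Given the past, both estimators have mean $h_k(r^j_k)$. In SyncOnly $\hat h^j_k\in[-1,1]$, whereas in ProbeSync $\hat h^j_k\in[0,1]$. This difference gives the key lemma.

**Lemma 2.** On every run of ProbeSync, $r^j_k\ge y^{j+1}_k$ for all $j$ and $k$.

*Proof.* See the Appendix.

## 5 Regret analysis

**Regret.** Let $c_{k,t}$ be the cost rate of arm $k$ at time $t$. Define
$$\operatorname{Reg}=\frac1K\,\mathbb E\sum_k\int_0^Tc_{k,t}\,dt-TJ^*.$$
Let $\operatorname{Reg}^*(T,\varepsilon,p)$ be the infimum over $(\varepsilon,p)$-agents of the supremum of $\operatorname{Reg}$ over the laws $\mathcal P_k$.

For ProbeSync we also allow an oblivious adversary to change the laws between rounds, as Kolobov et al. do. Round $j$ then has its own cost function $J^j$, and $TJ^*$ is replaced by $\inf_{u\in\mathcal K_1}L\sum_jJ^j(u)$.

**Upper bounds.**

**Theorem 5.1.** ProbeSync makes at most $\big((1+\eta)^2+2/L\big)KL$ plays per round, of which $K$ are probes. Its adversarial regret after any number of rounds is at most $2L/\eta$.

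For $\varepsilon\in(0,1]$, the choice $\eta=\varepsilon/5$ and $L\ge4/\varepsilon$ respects headroom $\varepsilon$. With $L=4/\varepsilon$ it gives $\operatorname{Reg}\le40/\varepsilon^2$.

**Theorem 5.2.** SyncOnly makes at most $(\rho+5/L)KL$ plays per round and never probes. For fixed laws and every $u\in\mathcal K_\rho$, its expected cost per arm is at most $TJ(u)+18\sqrt{LT}$.

*Proofs.* See the Appendix.

The usual analysis of the log barrier loses a logarithm of the smallest benchmark rate. The proof of Theorem 5.2 avoids this by comparing with a point halfway between the benchmark and the algorithm's own mean rates.

**Lower bounds.** The first shows that extra bandwidth cannot replace probes until every arm can be given the benchmark's entire budget.

**Theorem 5.3.** Let $\alpha=1+\varepsilon$. If $1\le\alpha<K$, then
$$\operatorname{Reg}^*(T,\varepsilon,0)\ge\frac{(1-\alpha/K)^2}{8K}\sqrt{T/\alpha}.$$
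If $\alpha\ge K$, then $\operatorname{Reg}^*(T,\varepsilon,0)\le1$.

A lower bound for agents that probe faces an extra difficulty. Corrupt copies are what make syncs uninformative. But a probing agent can detect and replace corrupt copies, and so outperform every periodic policy. The corruption probability, called $v$ below, must therefore be tuned to the probe budget.

**Theorem 5.4.** Whenever $0<2\Delta\le\lambda\le v\le1/12$,
$$\operatorname{Reg}^*(T,\varepsilon,p)\ge T\Big[\frac\Delta{64}-4\varepsilon\lambda-2p(v-\lambda)-\frac{\Delta^4T}{8\lambda v}\Big].$$

*Proofs.* See the Appendix.

These four theorems give the main result. Division by zero is read as $+\infty$.

**Corollary 1.** Let
$$R=\min\Big\{T^{2/3},\ \sqrt{T/\varepsilon},\ \frac1{\varepsilon\min(\varepsilon,p)}\Big\}.$$

**(a)** There is a universal $c_0>0$ such that, for all $K\ge2$, $T\ge1$, $p\ge0$ and $0\le\varepsilon\le10^{-3}$,
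$$c_0R\le\operatorname{Reg}^*(T,\varepsilon,p)\le82R.$$
The upper bound holds for all $\varepsilon\in[0,1]$.

**(b)** For any $\varepsilon,p\ge0$, we have $\sup_T\operatorname{Reg}^*(T,\varepsilon,p)<\infty$ if and only if $\min(\varepsilon,p)>0$ or $1+\varepsilon\ge K$.

*Proof.* Write $\varepsilon'=\min(\varepsilon,p)$.

*Upper bound.* For each finite term in $R$ we choose a target round length $L_0$. If $T\ge L_0$, we use $L=T/\lfloor T/L_0\rfloor\in[L_0,2L_0]$.

- ProbeSync with $\eta=\varepsilon/5$ and $L_0=4/\varepsilon'$ respects both budgets. Its regret is at most $80/(\varepsilon\varepsilon')$.
- SyncOnly with $\rho=1$ and $L_0=5/\varepsilon$ has regret at most $57\sqrt{T/\varepsilon}$.
- SyncOnly with $L_0=10T^{1/3}$ and $\rho=1-5/L$ needs no headroom. For $u\in\mathcal K_1$, Lemma 1 gives $J(\rho u)-J(u)\le1/\rho-1\le10/L$. The regret is at most $18\sqrt{LT}+10T/L\le82T^{2/3}$.

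If $T<L_0$, the agent makes only the initial syncs. Its regret is at most $T\le\min(L_0,\sqrt{L_0T})$, which is within the corresponding bound.

*Lower bound.* In Theorem 5.4 take
$$\Delta=10^{-8}\frac RT,\qquad\lambda=\min\Big\{\frac1{12},\frac\Delta{500\varepsilon}\Big\},\qquad v=\min\Big\{\frac1{12},\frac\Delta{500\varepsilon'}\Big\}.$$
These values are admissible because $R\le T$ and $\varepsilon\le10^{-3}$. We have $\varepsilon\lambda\le\Delta/500$. We also have $p(v-\lambda)\le\Delta/500$, since $v=\lambda$ when $p\ge\varepsilon$. The three terms in the definition of $R$ bound the three terms in
$$\frac{\Delta^3T}{\lambda v}\le\max\{144\Delta^3T,\ 6000\varepsilon\Delta^2T,\ 500^2\varepsilon\varepsilon'\Delta T\}\le\frac1{400}.$$
Hence $\operatorname{Reg}^*\ge\Delta T\big(\frac1{64}-\frac6{500}-\frac1{3200}\big)\ge0.003\,\Delta T$. This proves (a).

Part (b) follows from (a), Theorem 5.3, and the fact that $\operatorname{Reg}^*$ is non-increasing in $\varepsilon$. ∎

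For $0<p\le\varepsilon\le10^{-3}$, the minimax regret thus has three phases. Raising $p$ above $\varepsilon$ does not improve its order.

| Horizon | Order of $\operatorname{Reg}^*$ | Resources needed to attain it |
|---|---|---|
| $T\le\varepsilon^{-3}$ | $T^{2/3}$ | neither headroom nor probes |
| $\varepsilon^{-3}\le T\le1/(\varepsilon p^2)$ | $\sqrt{T/\varepsilon}$ | headroom |
| $T\ge1/(\varepsilon p^2)$ | $1/(\varepsilon p)$ | headroom and probes |

## 6 Making ProbeSync practical

Throughout this section, $\varepsilon\in(0,1]$.

**Rate limits.** Theorem 5.1 and its proof are unchanged if $\mathcal K_1$ is intersected with $[r_{\min},r_{\max}]^K$, where $r_{\min}\le1\le r_{\max}$, in both the algorithm and the benchmark. The sync rates then lie in $[r_{\min},(1+\varepsilon)r_{\max}]$.

**Tracking.** A long-running cache should do well on every stretch of time. A closed-form update achieves this at the price of a logarithm. Start from $y^1=(1,\dots,1)$ and replace steps 1 and 2 of ProbeSync by
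$$r^j_k=\frac{\lceil L(y^j_k+2\eta)\rceil}L,\qquad y^{j+1}_k=\frac{y^j_k+\eta\hat h^j_k}{1+\frac\eta K\sum_l\hat h^j_l}.$$

**Proposition 1.** With $\eta=\varepsilon/4$ and $L=4/\varepsilon$, this variant respects headroom $\varepsilon$. On every interval of consecutive rounds, its adversarial regret against the best $u\in\mathcal K_1$ for that interval is at most $16\varepsilon^{-2}\log(1+4K/\varepsilon)$.

**Arbitrary change times.** The advantage of a probe is that two measurements share a copy. A cache that can compare a download with older copies gets the same advantage without discarding anything, and it needs no statistical assumptions.

Let $d_k(s,t)\in[0,1]$ be the cost rate at time $t$ of a copy downloaded at time $s\le t$. Assume only that $d_k$ is measurable, fixed in advance, and non-increasing in $s$. Suppose the cache can retain two spare copies per file, and that a download at time $t$ reveals $d_k(s,t)$ for each retained copy.

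**Proposition 2.** In this setting, a variant of ProbeSync with headroom $\varepsilon$ has regret at most $100/\varepsilon^2$ at every multiple of $10/\varepsilon$. The benchmark is any periodic schedule with rates in $\mathcal K_1$ and uniformly random phases.

For binary freshness, $d_k(s,t)$ indicates whether page $k$ changed during $(s,t]$. This is the OR of the change bits returned by the syncs in $(s,t]$, so no spare copies are needed. An ordinary crawler with any positive headroom therefore has bounded regret under arbitrary page changes.

## 7 Related work

*Kolobov et al. (2020)* is the closest work. The model, the convexity of $J$, the paired estimator and the use of the log barrier are theirs. They prove an $O(T^{2/3})$ bound in rounds, with free resets and equal bandwidth. *Upadhyay et al. (2020)* obtain $O(\sqrt T)$ regret for Poisson changes and binary freshness. *Tripathi and Modiano (2021)* study online learning with time-varying age costs. We know of no earlier horizon-free bound for synchronization bandits, and no earlier separation between the two play modes.

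*Resource augmentation* goes back to Sleator and Tarjan (1985). Falck and Orton (2022) trade a larger budget for smaller regret in expert problems. Foster et al. (2016) emphasize that small-loss bounds give low, often horizon-free, regret against a multiplicatively weakened comparator. Theorem 5.1 is in that spirit, with the slack placed in bandwidth. Theorem 5.3 shows that this slack is not enough under sync-only feedback.

*Learning with probes.* Bhaskara et al. (2023) also obtain constant regret by dominating the next regularized leader. Di Gregorio et al. (2026) study limited budgets of similar probes. Those probes give advance information about the current loss, whereas ours inform only later rounds. Evaluating one random function twice is the idea behind two-point bandit feedback (Agarwal et al., 2010).

*Techniques.* We use the be-the-leader argument (Kalai and Vempala, 2005) and the square-root potential (Audibert and Bubeck, 2009). The update in Proposition 1 adapts Soft-Bayes (Orseau et al., 2017). Theorem 5.4 combines Assouad's method with the costly-information argument from partial monitoring (Cesa-Bianchi et al., 2006).

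## 8 Conclusion

Probes do not change the order of the minimax regret at equal bandwidth. With any positive headroom below a factor of $K$, they decide whether regret is bounded or grows like $\sqrt T$. The reason is that a probe yields a gradient estimate of known sign. We have not optimized the constants, including the limit $10^{-3}$ in the matching lower bound. Our sync-only upper bound is proved only for fixed laws.

## Appendix A: Proofs

### Proof of Lemma 1

Since $\bar c_k$ is non-decreasing,
$$\bar C_k(1/u)\ge\bar C_k(1/r)+\bar c_k(1/r)(1/u-1/r).$$
Multiplying by $u$ gives
$$J_k(u)\ge\frac urJ_k(r)+\Big(1-\frac ur\Big)\bar c_k(1/r)=J_k(r)+\Big(1-\frac ur\Big)h_k(r).$$
Thus $J_k$ has a supporting line of non-positive slope at every point. ∎

### Proof of Lemma 2

Write $y=y^j$ and $y'=y^{j+1}$. If $y'_k\le y_k$, there is nothing to prove. Otherwise some $l$ has $y'_l<y_l$, and
$$G^{j-1}_k+\frac1{\eta\sqrt{y_k}}\le G^{j-1}_l+\frac1{\eta\sqrt{y_l}}\le G^j_l+\frac1{\eta\sqrt{y'_l}}\le G^j_k+\frac1{\eta\sqrt{y'_k}}.$$
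The first inequality is optimality of $y$ in the feasible direction $e_k-e_l$. The last is optimality of $y'$ in the opposite direction. The middle one uses $\hat g^j_l\ge0$.

Put $a=\sqrt{y_k}$. Since $\hat g^j_k\le(a+\eta)^{-2}$,
$$\frac1{\sqrt{y'_k}}\ge\frac1a-\frac\eta{(a+\eta)^2}\ge\frac1a-\frac\eta{a(a+\eta)}=\frac1{a+\eta}.$$
Hence $y'_k\le(a+\eta)^2\le r^j_k$. ∎

### Proof of Theorem 5.1

**Bandwidth.** On $\mathcal K_1$ we have $\sum_k\sqrt{y_k}\le K$, so $\sum_k(\sqrt{y_k}+\eta)^2\le K(1+\eta)^2$. Rounding and probing each add at most one play per arm. For the stated parameters,
$$(1+\eta)^2+2/L\le1+0.9\varepsilon+0.04\varepsilon^2\le1+\varepsilon.$$

**Regret.** Let
$$\Phi^j=\max_{y\in\mathcal K_1}\Big\{\langle G^j,y\rangle+\frac2\eta\sum_k\sqrt{y_k}\Big\}.$$
The maximum is attained at $y^{j+1}$. By Lemma 2 and $\hat g^j\ge0$,
$$\Phi^j-\Phi^{j-1}\le\langle\hat g^j,y^{j+1}\rangle\le\langle\hat g^j,r^j\rangle.$$
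Also $\Phi^0=2K/\eta$, and $\Phi^m\ge\langle G^m,u\rangle$ for every $u\in\mathcal K_1$. So on every run,
$$\sum_j\langle\hat g^j,u-r^j\rangle\le2K/\eta.\tag{1}$$

In round $j$, arm $k$ has $Lr^j_k$ copies, each held for time $1/r^j_k$. Given the past, the expected cost per arm is therefore $LJ^j(r^j)$. Lemma 1 and unbiasedness give
$$\mathbb E\big[J^j(r^j)-J^j(u)\big]\le\frac1K\,\mathbb E\langle\hat g^j,u-r^j\rangle.\tag{2}$$
Multiply by $L$, sum over $j$, and apply (1). ∎

### Proof of Theorem 5.2

We have $y^j_k\le r^j_k\le y^j_k+2/L$. A round thus uses at most $bKL+3K=(\rho+5/L)KL$ plays. The extra sync does not increase expected cost, because $\bar C_k(s)+\bar C_k(t)\le\bar C_k(s+t)$. It therefore suffices to prove
$$\sum_j\mathbb E\big[J(r^j)-J(u)\big]\le18\sqrt m.\tag{3}$$

**A pathwise inequality.** Put $\beta_j=2\sqrt j$ and
$$\Psi_j(G)=\max_{y\in\mathcal K_b}\Big\{\langle G,y\rangle+\beta_j\sum_k\log y_k\Big\},\qquad\Psi_0(0)=0.$$
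For $y\in\mathcal K_b$, write $s_k=y_k/y^j_k$ and $a_k=\hat g^j_ky^j_k/\beta_j$. Then $|a_k|\le1/\beta_j\le1/2$. By optimality of $y^j$, the quantity $G^{j-1}_k+\beta_j/y^j_k$ does not depend on $k$. Hence
$$\langle G^j,y\rangle+\beta_j\sum_k\log y_k=\Psi_j(G^{j-1})+\langle\hat g^j,y^j\rangle+\beta_j\sum_k\big[(a_k-1)(s_k-1)+\log s_k\big].$$
The maximum of the bracket over $s_k>0$ is $-a_k-\log(1-a_k)\le a_k^2$. Therefore
$$\Psi_j(G^j)\le\Psi_j(G^{j-1})+\langle\hat g^j,y^j\rangle+K/\beta_j.$$
Evaluating at $y^j$ also gives
$$\Psi_j(G^{j-1})\le\Psi_{j-1}(G^{j-1})+(\beta_j-\beta_{j-1})\sum_k\log y^j_k.$$
Sum both inequalities over $j$, and bound $\Psi_m(G^m)$ from below by its objective at any $z\in\mathcal K_b$. Since $\sum_j1/\beta_j\le\sqrt m$,
$$\sum_j\langle\hat g^j,z-y^j\rangle\le K\sqrt m+\sum_k\sum_j(\beta_j-\beta_{j-1})\log\frac{y^j_k}{z_k}.\tag{4}$$

**The comparator.** Let $\bar r=\frac1m\sum_j\mathbb E\,r^j$. The coordinates of $(u+\bar r)/2$ sum to at most $K(\rho+b+2/L)/2=bK$. Choose a deterministic $z\in\mathcal K_b$ with $z\ge(u+\bar r)/2$. Then $\sum_j\mathbb E\,y^j_k/z_k\le2m$ for each $k$.

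We have $0\le\beta_j-\beta_{j-1}\le2/\sqrt j$. We also have $\log x\le\frac12\log(m/j)+x\sqrt{j/m}$, and the right side is non-negative. Hence
$$\mathbb E\sum_j(\beta_j-\beta_{j-1})\log\frac{y^j_k}{z_k}\le\sum_j\frac{\log(m/j)}{\sqrt j}+\frac2{\sqrt m}\cdot2m\le8\sqrt m,$$
where we used $\int_0^mt^{-1/2}\log(m/t)\,dt=4\sqrt m$.

The conditional mean of $\hat g^j$ is non-negative, and $r^j\ge y^j$. So Lemma 1 and (4) give
$$\sum_j\mathbb E\big[J(r^j)-J(z)\big]\le\frac1K\,\mathbb E\sum_j\langle\hat g^j,z-y^j\rangle\le9\sqrt m.$$
By monotonicity and convexity, $mJ(z)\le\frac m2J(u)+\frac12\sum_j\mathbb E\,J(r^j)$. Substituting this proves (3). ∎

### Preliminaries for the lower bounds

Until its first play on a given copy, the agent has seen nothing that depends on that copy's path. On a fixed instance, the path is therefore independent of whether the copy is installed, and of the time and mode of the first play on it, if there is one. In particular, given that a copy is never probed and is held for time $\ell$, its expected cost is $\bar C_k(\ell)$.

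A transcript contains boundedly many plays. By the chain rule, the KL divergence between its laws on two instances is the expected sum, under the first instance, of the conditional divergences of the observations. We also use $\mathrm{KL}\le\chi^2$ and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### Proof of Theorem 5.3

Let $\alpha<K$. Put $\gamma=1-\alpha/K$ and $\Delta=\gamma/(4\sqrt{\alpha T})\le1/4$. All paths have the form $c(\tau)=\mathbf 1\{\tau>X\}$.

In instance $0$, every arm has $X=0$ or $X=\infty$ with equal probability. Let $N_k$ be the number of syncs of arm $k$, and choose $i$ with $\mathbb E_0N_i\le\alpha T$. Instance $1$ changes only arm $i$. There $X$ takes the values $0,\ 1/K,\ \infty$ with probabilities $\frac12,\ \Delta,\ \frac12-\Delta$.

In instance $1$ we have $\bar C_i(\ell)=\ell/2+\Delta(\ell-1/K)_+$, and letting $u_i\to K$ shows that $J^*=1/2$. The holding times $\ell$ of arm $i$ sum to $T$, so
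$$\operatorname{Reg}=\frac\Delta K\,\mathbb E_1\sum_{\text{copies of }i}(\ell-1/K)_+\ge\frac{\Delta T}K\,\mathbb E_1Y,\qquad Y=\Big(1-\frac{N_i}{KT}\Big)_+.$$
Here $Y\in[0,1]$ and $\mathbb E_0Y\ge\gamma$. Each observation of arm $i$ contributes divergence at most $\Delta^2/(1/4-\Delta^2)\le8\Delta^2$. The two transcript laws are thus within total variation $2\Delta\sqrt{\alpha T}=\gamma/2$. Hence $\mathbb E_1Y\ge\gamma/2$, which gives the lower bound.

If $\alpha\ge K$, give each arm $n=\lfloor KT\rfloor\ge T$ evenly spaced syncs. Every benchmark rate is at most $K$. Lemma 1 then bounds the regret by $T(KT/n-1)\le T/n\le1$. ∎

### Proof of Theorem 5.4

**The instances.** Draw $\sigma$ uniformly from $\{\pm1\}^K$, and put $w=v+\lambda$. Arm $k$ has paths
$$c(\tau)=\tfrac12\mathbf 1\{\tau>X\}+6\lambda\,\mathbf 1\{\tau>\tfrac12\},\qquad X=\begin{cases}0&\text{with probability }v-\sigma_k\Delta,\\ 1/4&\text{with probability }\lambda+\sigma_k\Delta,\\ 2&\text{with probability }1-w.\end{cases}$$
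These paths satisfy Assumption 1. We bound from below the regret averaged over $\sigma$.

Let $\kappa=w/2+6\lambda$. Define the *saving* of a copy held for time $\ell$ as
$$S=\kappa\ell-\int_0^\ell c=6\lambda\min(\ell,\tfrac12)+\tfrac12\big(w\ell-(\ell-X)_+\big).\tag{5}$$
For fixed $\ell$ and $\sigma$, its mean is
$$6\lambda\min(\ell,\tfrac12)+\tfrac12(\lambda+\sigma_k\Delta)\min(\ell,\tfrac14)-\tfrac12(1-w)(\ell-2)_+.\tag{6}$$
Put $\mu=25\lambda/8$. The mean (6) is at most $\mu+\sigma_k\Delta/8$, with equality for $\ell\in[\frac12,2]$.

**The benchmark.** For rates $u_k\in[\frac12,2]$, we therefore have $J_k(u_k)=\kappa-u_k(\mu+\sigma_k\Delta/8)$. Take $u_k=1+(\sigma_k-\bar\sigma)/4$, where $\bar\sigma$ is the mean of the signs. This vector lies in $\mathcal K_1\cap[\frac12,\frac32]^K$. Since $\mathbb E\bar\sigma^2=1/K$,
$$\mathbb E\,J^*\le\kappa-\mu-\frac\Delta{32}\Big(1-\frac1K\Big)\le\kappa-\mu-\frac\Delta{64}.$$

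**Charging for plays.** Define a copy's *score* as its saving, minus $\mu$ for the sync that installs it, minus $\mu$ for each probe of it. Let $\Gamma$ be the sum of all scores. The agent's total cost is
$$\kappa KT-\Gamma-\mu\cdot(\text{number of plays}).$$
There are at most $(1+\varepsilon)KT$ plays, and $\mu\le4\lambda$. Hence
$$\mathbb E\operatorname{Reg}\ge\frac{\Delta T}{64}-4\varepsilon\lambda T-\frac{\mathbb E\Gamma}K.\tag{7}$$

We divide the copies into three classes. By the preliminaries, (6) applies to the two unprobed classes.

- A *long* copy is never probed and has $\ell>1/4$. Its conditional expected score is at most $\sigma_k\Delta/8$.
- A *short* copy is never probed and has $\ell\le1/4$. Its conditional expected score is at most $-3\lambda/2+\Delta/8\le-\lambda$.
- A *probed* copy may have a holding time that depends on $X$. However, $w\ell-(\ell-X)_+\le wX\le2w$ for every $\ell$. By (5), its score is always at most $3\lambda+w-2\mu\le v-2\lambda$.

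Let $N_k\le4T$ be the number of long copies of arm $k$. Let $nK$ and $qK$ be the expected total numbers of short and probed copies, so that $q\le pT$. Put $I=n/v+q/\lambda$. Since $-\lambda n+(v-2\lambda)q=-\lambda vI+2(v-\lambda)q$,
$$\frac{\mathbb E\Gamma}K\le\frac\Delta{8K}\sum_k\mathbb E[\sigma_kN_k]-\lambda vI+2(v-\lambda)pT.\tag{8}$$

**Information.** Enlarge the transcript by revealing $X$ at a copy's first probe. Later observations of that copy are then determined. Consider flipping $\sigma_k$. Only copies of arm $k$ contribute to the divergence.

- A long copy is observed, if at all, at an age above $1/4$. There the law of the observation does not depend on $\sigma_k$, so it contributes $0$.
- A short copy reveals at most $\mathbf 1\{X=0\}$. It contributes at most $4\Delta^2(2/v+2)\le16\Delta^2/v$.
- A probed copy reveals $X$. It contributes at most $4\Delta^2(2/v+2/\lambda)\le16\Delta^2/\lambda$.

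Let $P_\sigma$ be the law of the transcript, and let $\sigma^{(k)}$ be $\sigma$ with sign $k$ flipped. The average of $\mathrm{KL}(P_\sigma,P_{\sigma^{(k)}})$ over $\sigma$ and $k$ is at most $16\Delta^2I$. Pairing $\sigma$ with $\sigma^{(k)}$ and using $0\le N_k\le4T$ gives
$$\mathbb E[\sigma_kN_k]\le2T\,\mathbb E\,\mathrm{TV}(P_\sigma,P_{\sigma^{(k)}}).$$
By the inequalities of Pinsker and Jensen, the first term on the right of (8) is at most
$$\frac\Delta8\cdot2T\sqrt{8\Delta^2I}=\Delta^2T\sqrt{I/2}\le\lambda vI+\frac{\Delta^4T^2}{8\lambda v}.$$
Substituting into (8) and then (7) completes the proof. ∎

### Proof of Proposition 1

A round uses at most $(1+2\eta+2/L)KL=(1+\varepsilon)KL$ plays, and the update preserves $\sum_ky_k=K$.

Fix a round. Write $y'$ for the updated vector and $\bar h=\frac1K\sum_l\hat h_l$. We have $r_k\ge y_k+\eta+\eta\hat h_k$ and $y_k+\eta+\eta\hat h_k\le(1+\eta\bar h)(y'_k+\eta)$. Since $\hat h_k\ge0$, the bounds $1-1/x\le\log x\le x-1$ give
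$$\frac{\eta\hat h_k}{r_k}\le\log\frac{y_k+\eta+\eta\hat h_k}{y_k+\eta}\le\eta\bar h+\log\frac{y'_k+\eta}{y_k+\eta}.$$
Multiply by $u_k/\eta$ and sum over $k$. As $\langle\hat g,r\rangle=K\bar h$,
$$\langle\hat g,u-r\rangle\le\frac1\eta\sum_ku_k\log\frac{y'_k+\eta}{y_k+\eta}.$$
Over any interval of rounds, the right side telescopes to at most $(K/\eta)\log(1+K/\eta)$. Now apply (2) and multiply by $L$. ∎

### Proof of Proposition 2

Use steps 1 and 2 of ProbeSync with $\eta=\varepsilon/5$ and $L=10/\varepsilon$. For the round $[t_0,t_0+L)$ with index $j$, define
$$\bar c^j_k(\tau)=\frac1L\int_{t_0}^{t_0+L}d_k\big(\max(t_0,t-\tau),t\big)\,dt.$$
This function is non-decreasing in $\tau$. Define $J^j$ and $h^j_k$ from it as in Section 3.

Under a periodic schedule with rate $r_k$ and uniform phase, the time since the last grid point is uniform on $[0,1/r_k]$. Thus $LJ^j(r)$ is the expected cost per arm of such a schedule with one extra sync at $t_0$. Extra syncs never increase cost, because $d_k$ is non-increasing in $s$. So the benchmark pays at least $LJ^j(u)$ in this round.

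The agent syncs arm $k$ at $t_0$ and on a grid of rate $r^j_k$ with a fresh uniform phase. It also draws $t$ uniformly from the round and syncs at the three times
$$s_1=\max(t_0,t-1/r^j_k),\qquad s_2=\max(t_0,t-V/r^j_k),\qquad t.$$
Its conditional expected cost per arm is at most $LJ^j(r^j)$. It makes at most $\big((1+\eta)^2+5/L\big)KL\le(1+\varepsilon)KL$ plays.

The agent retains the copies from $s_1$ and $s_2$ until time $t$, and sets
$$\hat h^j_k=d_k(s_1,t)-d_k(s_2,t).$$
This estimate lies in $[0,1]$ and has conditional mean $h^j_k(r^j_k)$. Hence Lemma 2, (1) and (2) all hold, and the regret is at most $2L/\eta=100/\varepsilon^2$. ∎
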